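\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Audited Linear Menus Are Optimal for Prior-Free, Deterministic,\\
Gaming-Proof Classification with a Convex Unqualified Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

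\begin{document}
\maketitle

\begin{abstract}
A firm that classifies strategic agents chooses whom to accept and which claims
to verify. Recent work studies this joint problem with one linear classifier and
one audit rate per feature. A firm is not bound to that form: its acceptance
region can have any shape, and its audit can depend on the report. In this paper,
we find the best deterministic mechanism of any form, subject to the requirement
that nobody games and nobody unqualified is accepted. We assume that audits never
accuse the honest, that the unqualified region is convex and downward closed, and
that the requirement must hold at every starting point and at arbitrarily high
cost levels. The optimum is then a \emph{menu of linear classifiers}, each with
its own audit profile. It accepts every agent that any competing mechanism
accepts, so it is optimal under every distribution of agents at once. This holds
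in any dimension, for heterogeneous and possibly nonconvex costs, and for any
compact set of permitted audit profiles. When costs and qualification are linear,
the menu has a closed form, and under a single audit profile it reduces to one
halfspace. In this linear case we also drop the assumption on cost levels: other
mechanisms then gain only an explicit boundary layer, provided the menu is
granted slightly higher audit rates, and no increase is needed under a single
profile. If, in addition, each improvement action raises one feature, the optimal
halfspace is the solution of a mean-payoff game, and with slightly higher audit
rates it can be matched by a firm that observes only the fakes it catches.
\end{abstract}

\section{Introduction}\label{sec:intro}
Applicants for loans, jobs and admission can respond to a decision rule in two
ways: they can improve, or they can fake. A central question of strategic
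classification is which rules bring about the first response and prevent the
second \cite{hardt,kr}. Ebrahimi and Franceschetti \cite{ef} point out that the
answer depends on verification. Their firm picks a linear classifier together with
an \emph{audit profile}, which gives each feature a detection rate. They show that
an optimal pair can be found by enumeration when the dimension is fixed and the
population is known and finite.

However, one score and one audit profile use only part of the firm's freedom.
Consider a lender who can afford to verify either income or assets, but not both.
It can offer one loan based on income and another based on assets, and verify
whichever the applicant relies on. It can also cap a feature, impose several
hurdles, or reject implausible combinations. Nonlinear rules are known to help
when agents are heterogeneous, even without audits \cite{alon,ahmadi}. In this
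paper, we ask what the best design is when all of these options are available.

\textit{Paper overview and contributions.}
We call a deterministic mechanism \emph{sound} if no agent prefers to game it and
it accepts no unqualified report. The firm knows which technologies for improving
and faking exist. It does not know how common they are or where agents start.

We first identify the \emph{safe} weights for an audit profile, namely those under
which faking never buys more score than honest effort of the same cost
(Section~\ref{sec:agent}). Our main result (Theorem~\ref{thm:main}) assumes that
the unqualified region is convex and downward closed and that cost levels are
unbounded. It states that every report accepted by any sound mechanism is also
accepted by a sound \emph{linear} classifier with a report-independent audit. The
menu of all these linear designs is itself sound, and is therefore optimal. Under
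linear costs and linear qualification it is explicit: the applicant proposes the
weights, a formula gives the audit that those weights require, and the proposal is
allowed if that audit is affordable (Theorem~\ref{thm:closed}). If the firm must
use one profile for everyone, one halfspace is optimal among all acceptance
regions.

We next remove the assumption on cost levels, in the linear case
(Section~\ref{sec:layer}). Let $m$ be the number of features and $R$ the largest
change that an agent can afford in one feature. Under a single profile, a nonlinear
rule gains at most $mR$ in score, and this order is attained
(Theorem~\ref{thm:flat}). A mechanism with report-dependent audits gains at most
$m^2R/\eta$, up to constants and logarithms, over the menu whose audit rates are
higher by $\eta$ (Theorem~\ref{thm:layer}).

Finally, we consider computation and learning for linear qualification and the
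feature-by-feature linear costs of \cite{ef} (Sections~\ref{sec:comp}
and~\ref{sec:learn}). For one profile, finding the optimal weights amounts to
solving a mean-payoff game (Theorem~\ref{thm:mpg}). Under an inspection cap, the
optimal menu can be matched in polynomial time with a slightly larger cap if there
are a fixed number of improvement technologies (Theorem~\ref{thm:few}). Without
that restriction the task is NP-hard (Proposition~\ref{prop:hard}). A firm that
does not know the technologies can add spot checks and lower a weight whenever it
catches a fake. It then faces a bounded expected number of gaming attempts over an
infinite horizon (Theorem~\ref{thm:learn}).

\textit{A key takeaway.}
Under our conditions, the one useful way to go beyond the model of \cite{ef} is to
offer several of its designs side by side. Caps, hurdles and plausibility checks
add nothing to such a menu.

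\textit{Summary of contributions.}
(i) We solve the sound joint design problem over all deterministic mechanisms, for
convex unqualified regions and unbounded cost levels. (ii) For linear costs and
qualification, we give the solution in closed form and bound what changes when
cost levels are bounded. (iii) For feature-by-feature costs, we study how to
compute and learn it.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} sets up
the model, and Sections~\ref{sec:agent}--\ref{sec:learn} contain the results.
Appendix~\ref{app:ledger} lists the role of each assumption, and
Appendices~\ref{app:agent}--\ref{app:comp} give the remaining proofs.

\section{Related work}\label{sec:related}
\textit{Strategic classification.}
Following \cite{hardt}, Kleinberg and Raghavan \cite{kr} proved that for a single
agent, any effort profile that a monotone mechanism can induce can be induced by a
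linear one. Alon et al.\ \cite{alon} showed that this fails for several agents with
different technologies and a common, known starting point. Ahmadi et al.\
\cite{ahmadi} maximize true positives subject to having no false positives. Given a
finite list of admissible criteria, they obtain a pointwise optimal rule by
repeatedly deleting the criteria that are gamed. Our notion of optimality is
modeled on theirs. For arbitrary classifiers and a given finite set of starting
points in $\R^m$, they show that the problem is NP-hard. None of these works has
audits. We require that nobody games from \emph{any} starting point, and this
stronger requirement is what restores linearity for heterogeneous populations.

\textit{Audits in strategic classification.}
The closest work is \cite{ef}, from which we take per-feature audit rates,
support-based detection, and the running example. That paper also shows that an
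agent with linear costs needs to fake only one feature against a linear classifier,
and Lemma~\ref{lem:lin} below is its deterrence condition taken at the worst score
deficit. Its firm maximizes expected accuracy net of audit cost within the linear
class, and may tolerate some gaming. Ours tolerates none, but ranges over all
deterministic mechanisms. Audits that select agents for inspection are studied in
\cite{est21,est23,das}.

\textit{Verification and robust design.}
Glazer and Rubinstein \cite{gr} and Carroll and Egorov \cite{ce} study a receiver
who chooses which coordinate of a claim to check. Their senders lie at no cost and
cannot improve. Perez-Richet and Skreta \cite{prs} design tests for a
one-dimensional state that can be falsified at a cost. Carroll \cite{carroll}
derives linear contracts from a robustness requirement in a moral hazard model.

\textit{Techniques.}
The nearest-point step of our main proof comes from Blackwell's approachability
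theorem \cite{blackwell} and its analogue in differential games \cite{card}. The
deformations that locate a suitable nearest point are in the spirit of the mean
value inequalities of Clarke and Ledyaev \cite{cl}. The potential in
Theorem~\ref{thm:layer} is of the multiplicative-weights type \cite{ahk}. The link
between max-plus inequalities and mean-payoff games is taken from \cite{agg}, and
our learning rule is an online form of value iteration for such games \cite{brim}.

\section{Model}\label{sec:model}
\textit{Agents and movement.}
An agent has true features $x\in\R^m_+$ and values acceptance at $1$. A
\emph{move} consists of an improvement $\delta\ge0$ and a fake $\gamma\ge0$. After
the move, the true features are $x+\delta$ and the report is $x+\delta+\gamma$. The
move is \emph{honest} if $\gamma=0$.

A \emph{technology} $t$ consists of a movement cost
$C_t(\delta,\gamma)\in[0,\infty]$ and a loss $\Delta_t\ge1$ when caught (the
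forfeited acceptance plus any fine). Throughout, $C_t(0,0)=0$, $C_t$ is
nondecreasing, and $\{\delta:C_t(\delta,0)\le c\}$ is compact for every $c\le1$.
We fix a set of technologies and a nonempty set $\Lambda\subseteq(0,\infty)$ of
\emph{cost levels}. An agent is any triple $(t,\lambda,x)$ with
$\lambda\in\Lambda$ and $x\in\R^m_+$. Under an audit profile $p\in[0,1]^m$, its
move costs
\begin{equation}\label{eq:cost}
C_t(\lambda\delta,\lambda\gamma)+P_p(\gamma)\Delta_t,
\qquad P_p(\gamma):=1-\prod_{j:\gamma_j>0}(1-p_j).
\end{equation}
For linear or quadratic costs, the level $\lambda$ simply scales all movement costs
by a common factor.

\textit{Mechanisms.}
The permitted audit profiles form a nonempty compact set $\Pset\subseteq[0,1]^m$.
The main examples are a \emph{flat audit} $\Pset=\{p\}$ and an inspection cap per
applicant,
\[
\Pset_B:=\Big\{p\in[0,1]^m:\sum_j\kappa_jp_j\le B\Big\},\qquad \kappa_j>0 .
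\]
A \emph{mechanism} is an arbitrary set $\M\subseteq\R^m_+\times\Pset$. An agent
who reports $y$ may apply under any $p$ with $(y,p)\in\M$, and is then accepted
unless caught. We call this an \emph{accepted move}. The \emph{acceptance region}
$A(\M)$ is the set of reports that occur in $\M$. Every deterministic classifier
with a report-dependent audit is a mechanism, and so is every menu of these.

\textit{The firm's objective.}
An agent is unqualified if its true features lie in a known set $U\subseteq\R^m_+$.

\begin{definition}\label{def:sound}
A mechanism is \emph{gaming-proof} if every agent who has an accepted move of cost
$c<1$ has an honest accepted move of cost at most $c$. It is \emph{sound} if, in
addition, $A(\M)\cap U=\varnothing$.
\end{definition}

Ties are broken against gaming. Facing a sound mechanism, an agent is accepted if
it has an honest accepted move of cost at most $1$, and otherwise it stays where it
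is. The only errors are then rejections of qualified agents. The firm therefore
wants a sound mechanism with as large an acceptance region as possible. In the
accounting of \cite{ef}, where an accepted gamer is a false positive, this is the
zero-false-positive end of the firm's frontier, imposed without a prior.

\textit{Standing conditions.}
Each result says which of the following it uses.
\begin{description}
\item[(Conv)] $U$ is nonempty, convex, downward closed, and open relative to
$\R^m_+$.
\item[(Scale)] $\sup\Lambda=\infty$.
\item[(Sum)] $U=\{x:\sum_jx_j<\theta\}$ with $\theta>0$. Every linear
qualification rule with positive weights and bar has this form after a change of
units.
\item[(Lin)] There are finitely many technologies. Technology $t$ can fake only
the features in $\Gset_t$, and
$C_t(\delta,\gamma)=\inf\{c\ge0:\delta\in cK_t\}+\sum_{j\in\Gset_t}c^G_{j,t}\gamma_j$.
Here $c^G_{j,t}>0$, and the set $K_t\subseteq\R^m_+$ of improvements that one unit
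of cost can buy is nonempty, compact, convex and downward closed.
\item[(Coord)] (Lin) holds with $K_t=\conv(\{0\}\cup\{e_i/c^I_{i,t}:i\in\Iset_t\})$.
That is, feature $i\in\Iset_t$ is improved at unit cost $c^I_{i,t}>0$. These are
the linear costs of \cite{ef}.
\end{description}

\begin{example}[Running instance]\label{ex:run}
As in \cite{ef}, the features are income, a credential, and assets. Income can be
earned at unit cost $0.8$ or faked at $0.3$. The credential can only be earned, at
$0.6$. Assets can only be faked, at $0.2$. The loss when caught is $\Delta=2$. We
add a second technology that is identical except that it cannot earn the
credential. We assume (Sum) and (Scale), and cap inspection by $p_1+p_3\le\frac12$.
\end{example}

\section{Agents' best responses}\label{sec:agent}
For $w\in\R^m_+$ and $c\le 1$, let
$h_t(w,c):=\max\{\inn w\delta:C_t(\delta,0)\le c\}$ be the score that honest
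spending of $c$ can buy. We call $w$ \emph{safe} for $p$, and write $w\in W(p)$, if
for every technology $t$ and every move,
\begin{equation}\label{eq:safe}
c:=C_t(\delta,\gamma)+P_p(\gamma)\Delta_t<1
\quad\Longrightarrow\quad \inn w{\delta+\gamma}\le h_t(w,c).
\end{equation}
The set $W(p)$ is a cone. A \emph{track} is a mechanism of the form
$\{y\in\R^m_+:\inn wy\ge\vartheta\}\times\{p\}$ with $p\in\Pset$ and $w\in W(p)$.
A \emph{linear menu} is a union of tracks.

\begin{lemma}[Menus and limits]\label{lem:basic}
\textup{(i)} Every linear menu is gaming-proof.
\textup{(ii)} The set $\{(w,p):w\in W(p)\}$ is closed.
\textup{(iii)} The closure of a gaming-proof mechanism $\M$ is gaming-proof, and
its acceptance region is the closure of $A(\M)$.
\end{lemma}
\begin{proof}[Proof sketch]
Safety replaces any move into a track by an honest move into the same track that
costs no more. The other two parts follow from compactness. Details are in
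Appendix~\ref{app:agent}.
\end{proof}

When $U$ is relatively open, part (iii) lets us assume that a sound mechanism and
its acceptance region are closed. The next lemma is a local converse to part (i).
It needs no smoothness or monotonicity of the acceptance region.

\begin{lemma}[Nearest points reveal safe weights]\label{lem:touch}
Assume \textnormal{(Scale)}, and let $\M$ be closed and gaming-proof. Let
$z\in\R^m_+$, and let $(x,p)\in\M$ be such that $x$ is a nearest point of $A(\M)$
to $z$ in Euclidean distance. If $w:=x-z\ge0$, then $w\in W(p)$.
\end{lemma}
\begin{proof}
Take $t$ and a move $(\delta,\gamma)$ with $c<1$ as in \eqref{eq:safe}. Delete the
coordinates of the move on which $w$ vanishes, and let $d$ be the resulting total
displacement. This leaves the score gain unchanged and does not raise the cost.
Since $x\ge w$, we have $x-d/\lambda\ge0$ for all large $\lambda\in\Lambda$.

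The agent $(t,\lambda,x-d/\lambda)$ can reach $(x,p)$ at cost at most $c$. Hence
there is $b_\lambda$ with $C_t(b_\lambda,0)\le c$ and
$x+(b_\lambda-d)/\lambda\in A(\M)$. This point is no nearer to $z$ than $x$ is, so
$\|w+(b_\lambda-d)/\lambda\|_2^2\ge\|w\|_2^2$. Expanding,
\[
\inn wd\le\inn w{b_\lambda}+\frac{\|b_\lambda-d\|_2^2}{2\lambda}
\le h_t(w,c)+\frac{\|b_\lambda-d\|_2^2}{2\lambda}.
\]
The vectors $b_\lambda$ are bounded, so $\lambda\to\infty$ gives \eqref{eq:safe}.
\end{proof}

Under (Lin), safety is a finite list of inequalities. Define
\[
H_t(w):=\max_{b\in K_t}\inn wb,\qquad r_{j,t}(p):=(1-p_j\Delta_t)_+ .
\]
Thus $r_{j,t}(p)$ is the most that technology $t$ would spend on faking feature
$j$, once the audit risk is deducted from the prize.

\begin{lemma}[Safe weights under linear costs]\label{lem:lin}
Under \textnormal{(Lin)}, $w\in W(p)$ if and only if
\begin{equation}\label{eq:lin}
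r_{j,t}(p)\,w_j\le c^G_{j,t}H_t(w)\qquad\text{for all $t$ and all $j\in\Gset_t$}.
\end{equation}
\end{lemma}
\begin{proof}
Here $h_t(w,c)=cH_t(w)$. For necessity, suppose $r_{j,t}>0$, apply \eqref{eq:safe}
to the move $(0,\ell e_j)$, and let $\ell\uparrow r_{j,t}/c^G_{j,t}$.

For sufficiency, write the cost of a move as $a+g+s<1$, where $a$ is spent on
improving, $g$ on faking, and $s=P_p(\gamma)\Delta_t$. Every faked feature has
$r_{j,t}\ge1-s>0$, so \eqref{eq:lin} gives $\inn w\gamma\le H_t(w)\,g/(1-s)$. Now
$g/(1-s)\le g+s$, because $(g+s)(1-s)-g=s(1-s-g)\ge0$. Adding
$\inn w\delta\le aH_t(w)$ gives \eqref{eq:safe}.
\end{proof}

\section{The firm's optimal mechanism}\label{sec:firm}
For $w\ge0$, let $\vartheta_U(w):=\sup_{u\in U}\inn wu$. Define the linear menu
\begin{equation}\label{eq:menu}
\M^\star:=\big\{(y,p)\in\R^m_+\times\Pset:\ \inn wy\ge\vartheta_U(w)
\text{ for some }w\in W(p)\setminus\{0\}\big\}.
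\end{equation}
It offers every safe score, each with the lowest bar that excludes the unqualified.

\begin{theorem}[A linear menu is optimal]\label{thm:main}
Assume \textnormal{(Conv)} and \textnormal{(Scale)}. Then $\M^\star$ is sound, and
every sound mechanism $\M$ satisfies $A(\M)\subseteq A(\M^\star)$. Consequently,
among sound mechanisms, $\M^\star$ maximizes the utility of every agent, and it
maximizes both accuracy and the mass of true positives under every distribution of
agents.
\end{theorem}
\begin{proof}
The menu $\M^\star$ is gaming-proof by Lemma~\ref{lem:basic}(i). If $u\in U$ and
$w\ge0$ is nonzero, then $u+\varepsilon w\in U$ for small $\varepsilon>0$, so
$\inn wu<\vartheta_U(w)$. Hence $\M^\star$ is sound.

Let $\M$ be sound. We may assume that $\M$ and $A:=A(\M)$ are closed. Fix $y\in A$.

\emph{Step 1 (growing a convex set toward $y$).}
Let $D\subseteq U$ be nonempty, compact, convex and downward closed. Then
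$\dist(A,D)>0$. For $s\in[0,1]$ put
\[
D_s:=\{z\in\R^m_+:\ z\le z'\text{ for some }z'\in\conv(D\cup\{sy\})\}.
\]
Each $D_s$ is compact, convex and downward closed, and the Hausdorff distance
between $D_s$ and $D_{s'}$ is at most $|s-s'|\,\|y\|_2$. Also $D_0=D$ and
$y\in D_1$. By continuity there is an $s$ with $0<\dist(A,D_s)<\dist(A,D)$. Let
$x\in A$ and $z\in D_s$ attain this distance, and put $w:=x-z\ne0$.

\emph{Step 2 ($w$ is safe).}
The coordinatewise minimum of $z$ and $x$ lies in $D_s$, and it is strictly nearer
to $x$ than $z$ is unless $z\le x$. Hence $w\ge0$. Choose $p$ with $(x,p)\in\M$.
Lemma~\ref{lem:touch} gives $w\in W(p)$.

\emph{Step 3 ($w$ ranks $y$ above $D$).}
The point $z$ is the projection of $x$ onto the convex set $D_s$, so it maximizes
$\inn w\cdot$ over $D_s$. Write $z\le(1-\alpha)u+\alpha sy$ with $u\in D$ and
$\alpha\in[0,1]$. If $\alpha=0$ then $z\in D$, which contradicts
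$\|w\|_2<\dist(A,D)$. So $\alpha>0$, and
\[
\inn wz\le(1-\alpha)\inn wu+\alpha s\inn wy\le(1-\alpha)\inn wz+\alpha\inn wy .
\]
It follows that $\inn wy\ge\inn wz\ge\max_{u\in D}\inn wu$.

\emph{Step 4 (exhausting $U$).}
Apply Steps 1--3 to $D^{(n)}:=(1-\frac1n)(\overline U\cap[0,n]^m)$. This set lies
in $U$: if $u\in\overline U$, then every point of $U$ close enough to $u$ dominates
$(1-\frac1n)u$. We obtain $p^n\in\Pset$ and unit vectors $w^n\in W(p^n)$ such that,
for each $u\in U$ and all large $n$,
$\inn{w^n}y\ge(1-\frac1n)\inn{w^n}u$. Pass to a convergent subsequence. By
Lemma~\ref{lem:basic}(ii), the limit is a unit vector $w\in W(p)$ with $p\in\Pset$,
and $\inn wy\ge\vartheta_U(w)$. Thus $y\in A(\M^\star)$.

Finally, the cost of an honest move does not depend on the audit. So each agent
can reach $A(\M^\star)$ at least as cheaply as $A(\M)$. Agents accepted by
$\M^\star$ are qualified. Agents rejected by $\M^\star$ are also rejected by $\M$,
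with the same true features. This gives the remaining claims.
\end{proof}

Intuitively, the firm cannot hide an unsafe trade-off between features inside a
complicated boundary. A convex set that grows out of the unqualified region must
approach the boundary somewhere, and high-cost agents near that point test the
mechanism as they would test a linear score. Growing the set toward $y$ ensures
that this score accepts $y$.

The applicant need not be the one who picks the track. Honest costs do not depend
on $p$, so the firm can assign to each report any track that accepts it, and the
result is still sound.

\begin{corollary}[Linear designs decide feasibility]\label{cor:exist}
Assume \textnormal{(Scale)}. A nonempty gaming-proof mechanism that rejects a
neighborhood of the origin exists if and only if a single track with these
properties exists.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $U=\{x:\sum_jx_j<\varepsilon\}$ for small
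$\varepsilon$.
\end{proof}

This is an analogue of the theorem of \cite{kr} for heterogeneous populations with
audits.

\textit{The closed form.}
Under (Lin), solving \eqref{eq:lin} for $p_j$ shows that $w\in W(p)$ exactly when
$p\ge\underline p(w)$, where
\begin{equation}\label{eq:need}
\underline p_j(w):=\max_{t:\,j\in\Gset_t}\ \frac1{\Delta_t}
\Big(1-\frac{c^G_{j,t}H_t(w)}{w_j}\Big)_+ .
\end{equation}
We set $\underline p_j(w)=0$ if $w_j=0$ or if nobody can fake $j$.

\begin{theorem}[Explicit optimal design]\label{thm:closed}
Assume \textnormal{(Lin)} and \textnormal{(Sum)}. For each $p$, the set
$W(p)\cap[0,1]^m$ has a coordinatewise greatest element $v(p)$, and
\[
A(\M^\star)=\{y:V_\Pset(y)\ge\theta\},\qquad
V_\Pset(y):=\max_{p\in\Pset}\inn{v(p)}y .
\]
If \textnormal{(Scale)} also holds, then:
\begin{enumerate}
\item[\textup{(i)}] Under a flat audit $p$, the halfspace
$\{y:\inn{v(p)}y\ge\theta\}$ is the greatest sound acceptance region.
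\item[\textup{(ii)}] Under the cap $\Pset_B$, the following mechanism is optimal.
The applicant submits a report $y$ and weights $w\in[0,1]^m$ with
$\inn wy\ge\theta$ and $\sum_j\kappa_j\underline p_j(w)\le B$, and is audited at
rates $\underline p(w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each $H_t$ is monotone, so the coordinatewise maximum of two solutions of
\eqref{eq:lin} is a solution. A maximizer of $\sum_jw_j$ over the compact set
$W(p)\cap[0,1]^m$ therefore dominates the whole set. Under (Sum) we have
$\vartheta_U(w)=\theta\|w\|_\infty$. Since $W(p)$ is a cone, $(y,p)\in\M^\star$
exactly when $\inn wy\ge\theta$ for some $w\in W(p)\cap[0,1]^m$, that is, when
$\inn{v(p)}y\ge\theta$. The maximum over $p$ is attained by
Lemma~\ref{lem:basic}(ii). The mechanisms in (i) and (ii) are linear menus with
acceptance region $A(\M^\star)$, so Theorem~\ref{thm:main} applies.
\end{proof}

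In Example~\ref{ex:run}, only the second technology binds, and \eqref{eq:lin} reads
\[
(1-2p_1)w_1\le\tfrac38w_1,\qquad(1-2p_3)w_3\le\tfrac14w_1 .
\]
Without audits, $v=(0,1,0)$. So no sound rule of any shape can accept an applicant
whose credential alone falls short of the bar. At $p_1=\frac5{16}$ and $p_3=0$, the
weights jump to $(1,1,\frac14)$. Auditing income thus restores some weight to
\emph{assets}, because it gives those who would fake assets an honest alternative.
Under the cap, the optimal mechanism has two tracks:
\[
y_1+y_2+\tfrac25y_3\ge\theta\ \text{ with }(p_1,p_3)=(\tfrac5{16},\tfrac3{16}),
\qquad
y_2+y_3\ge\theta\ \text{ with }(p_1,p_3)=(0,\tfrac12).
\]
These are the income-based and asset-based loans of the introduction.

\section{Bounded cost levels}\label{sec:layer}
The proof of Theorem~\ref{thm:main} uses agents who can barely move. In this
section, we drop (Scale) and assume only that $1\in\Lambda$, so that the population
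may have a single cost level. We assume (Lin) and (Sum), and that some feature can
be faked. Define
\[
R:=\max\Big\{\max_{t,\,j\in\Gset_t}\frac1{c^G_{j,t}},\ \max_{t,\,b\in K_t}\|b\|_\infty\Big\},
\qquad
\nu:=\max\Big\{1,\ \max_{t,\,j\in\Gset_t}c^G_{j,t}H_t(\mathbf 1)\Big\}.
\]
The \emph{reach} $R$ is the largest change in one feature that the prize can pay
for, and $\nu$ depends only on relative prices. The menu $\M^\star$ remains sound.
The question is how much more another mechanism can accept. Our tool is the
following replacement for Lemma~\ref{lem:touch}.

\begin{lemma}[Exchange]\label{lem:exchange}
Assume \textnormal{(Lin)} and $1\in\Lambda$. Let $\M$ be closed and gaming-proof,
let $(x,p)\in\M$, and let $j\in\Gset_t$. If $L:=r_{j,t}(p)/c^G_{j,t}$ satisfies
$0<L\le x_j$, then $x-Le_j+b\in A(\M)$ for some $b\in K_t$.
\end{lemma}
\begin{proof}
For $\ell<L$, the agent $(t,1,x-\ell e_j)$ can fake its way to $(x,p)$ at cost less
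than $1$. So $x-\ell e_j+b_\ell\in A(\M)$ for some $b_\ell\in K_t$. Let
$\ell\uparrow L$, and use that $K_t$ is compact and $A(\M)$ is closed.
\end{proof}

\begin{theorem}[Flat audits]\label{thm:flat}
Assume \textnormal{(Lin)}, \textnormal{(Sum)}, $1\in\Lambda$ and $\Pset=\{p\}$.
Every report $y$ accepted by a sound mechanism satisfies
\[
\inn{v(p)}y\ \ge\ \theta-R\sum_j\big(1-v_j(p)\big)\ \ge\ \theta-mR .
\]
For each $m\ge2$ there is an instance with $\Lambda=\{1\}$ in which a sound
mechanism accepts a report with $\inn{v(p)}y=\theta-(m-1)R/16$.
\end{theorem}
\begin{proof}[Proof sketch]
Starting at $y$, repeatedly exchange a feature with $v_j<1$ for honest improvement.
With suitably chosen technologies, a perturbation of the score $\inn v\cdot$
decreases at each step. The process ends at an accepted, hence qualified, report in
which every such feature is below $R$. See Appendix~\ref{app:layer}.
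\end{proof}

In particular, (Scale) cannot be removed from Theorem~\ref{thm:main}. When audits
depend on the report, the profile changes from one exchange to the next, and the
argument has no fixed score to follow. We replace the score by a potential, at the
price of a small increase in auditing. For $\eta\in(0,1)$, let
$p^\eta_j:=\min\{1,p_j+\eta\}$ and $\Pset^\eta:=\{p^\eta:p\in\Pset\}$. Since
$\Delta_t\ge1$,
\begin{equation}\label{eq:slack}
r_{j,t}(p^\eta)\le\big(r_{j,t}(p)-\eta\big)_+\le(1-\eta)\,r_{j,t}(p).
\end{equation}

\begin{theorem}[Report-dependent audits]\label{thm:layer}
Assume \textnormal{(Lin)}, \textnormal{(Sum)} and $1\in\Lambda$. For every
$\eta\in(0,1)$, every report $y$ accepted by a sound mechanism with profiles in
$\Pset$ satisfies
\[
V_{\Pset^\eta}(y)\ \ge\ \theta-(m+1)R-\frac{4mR}{\eta}
\Big[(m+1)\ln\frac{2\nu}{\eta}+\ln\Big(1+\frac{\|y\|_1}{R}\Big)\Big].
\]
\end{theorem}
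\begin{proof}[Proof sketch]
For $\beta\in[0,1]$, minimize over the acceptance region a smoothed $\ell_1$
distance to the box $[0,\beta y]$. By Lemma~\ref{lem:exchange}, the gradient at a
minimizer is safe for some $p^\eta$ once its very small coordinates are deleted.
The minimum falls by about $\theta$ or more as $\beta$ goes from $0$ to $1$, and
its rate of fall is at most the inner product of that gradient with $y$. See
Appendix~\ref{app:layer}.
\end{proof}

For fixed $m$, $\eta$, $y$ and relative prices, the loss is $O(R\log(1/R))$ as
$R\to0$. Complicated mechanisms can therefore help only in a layer whose width is
governed by how far one agent can move.

\section{Computational complexity of the optimal design}\label{sec:comp}
We now assume (Coord) and (Sum), with rational data of total length $L_0$. We begin
with a flat audit. In a \emph{mean-payoff game}, two players move a token along a
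finite weighted digraph. Max maximizes the long-run average weight, and Min
minimizes it.

\begin{theorem}[Optimal weights and mean-payoff games]\label{thm:mpg}
Under \textnormal{(Coord)}, $v(p)$ can be computed exactly in polynomial time with
an oracle for mean-payoff games. Conversely, from any mean-payoff game with $m$
vertices and integer weights, one can build in polynomial time an instance with $m$
features in which the support of $v(0)$ is the set of vertices of nonnegative
value.
\end{theorem}
\begin{proof}[Proof sketch]
At feature $j$, Min names a technology that can fake $j$. Max answers with a
feature that this technology can improve, and receives the logarithm of the
risk-adjusted price ratio. In logarithmic coordinates, \eqref{eq:lin} is the system
of inequalities that describes Max's winning region. See Appendix~\ref{app:comp}.
\end{proof}

A recent preprint \cite{mpg} gives a deterministic strongly polynomial algorithm
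for the exact values of mean-payoff games with integer weights, and credits the
first such algorithm to OpenAI. With it, Theorem~\ref{thm:mpg} computes $v(p)$ in
polynomial time in any dimension. Nothing else in this paper relies on \cite{mpg}.

\textit{An inspection cap.}
The optimal menu may have exponentially many tracks, or infinitely many. Checking a
proposed track is easy by \eqref{eq:need}, but someone must find it. We use the
following bound, in which
\[
\mu:=\min\big(\{1\}\cup\{c^G_{j,t}/c^I_{i,t}:\ t,\ j\in\Gset_t,\ i\in\Iset_t\}\big).
\]

\begin{lemma}[No tiny weights]\label{lem:gap}
Under \textnormal{(Coord)}, for every $p$, each positive entry of $v(p)$ is at
least $\mu^{m-1}$.
\end{lemma}

\begin{theorem}[Few improvement technologies]\label{thm:few}
Assume \textnormal{(Coord)} and \textnormal{(Sum)}, and suppose that the sets $K_t$
take $k$ distinct values. Let $1/\eta\ge2$ be an integer. There is a sound linear
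menu with cap $B+2\eta\sum_j\kappa_j$ that accepts every report with
$V_{\Pset_B}(y)\ge\theta$. Given a rational report, counted in $L_0$, one can find
a track of this menu that accepts it, or decide that there is none, in time
$(L_0/\eta)^{O(k)}$.
\end{theorem}

Both proofs are in Appendix~\ref{app:comp}. The dimension, the fakeable sets, the
faking costs and the penalties are unrestricted here. The next result shows that
the running time cannot also be polynomial in $k$, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Many improvement technologies]\label{prop:hard}
Under \textnormal{(Coord)}, it is NP-hard to distinguish $V_{\Pset_B}(y)\ge\theta$
from $V_{\Pset_{B+1/2}}(y)<\theta$. This holds even with unit movement costs,
$\Delta_t=1$, and integers $\kappa_j\le m+1$.
\end{proposition}
\begin{proof}
Take a graph and an integer $q\ge2$ that is at most its number of vertices. Create
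a feature for each vertex and each edge. One technology can improve nothing and can
fake every vertex feature. For each vertex $u$, another technology can improve $u$
and can fake the edges at $u$. Let $\kappa_j=1$ on vertices, $\kappa_j=q+1$ on
edges, and $B=q$. Let $y$ be the indicator of the edge features.

Consider any cap in $[q,q+1)$. By \eqref{eq:lin}, $w_u>0$ requires $p_u=1$, so at
most $q$ vertices have positive weight. No edge can be audited at rate $1$, so an
edge has positive weight only if both its endpoints do. Conversely, the indicator
of $q$ vertices and the edges among them is safe when those vertices are audited at
rate $1$. Thus $V(y)$ is the largest number of edges spanned by $q$ vertices.
Taking $\theta=\binom q2$ decides \textsc{Clique}.
\end{proof}

The reduction of \cite{ef} uses the same graph problem, for a fixed classifier and
the objective of deterring as many agents as possible. There, the difficulty comes
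from overlapping ways to fake. For sound design, once a little extra budget is
allowed, it comes from differences in how agents can improve.

\section{Learning from catches}\label{sec:learn}
So far the firm has known the technologies. For a flat audit, it is enough to know
$\mu$, or a positive lower bound that is used in its place.

\textit{Protocol.}
Fix a benchmark profile $p$ and $\eta\in(0,1)$. In each round, the firm posts the
classifier $\inn wy\ge\theta$ with the audit $p^\eta$. An adversary picks an agent,
who best responds for that round, with ties broken against gaming. The firm learns
only whether it caught a fake, and on which feature. It starts with $w=\mathbf 1$.
After a catch on feature $j$, it multiplies $w_j$ by $1-\eta$, and sets $w_j$ to
zero if the result is below $\mu^{m-1}$.

\begin{theorem}[Lowering the weight of what is caught]\label{thm:learn}
Assume \textnormal{(Coord)} and \textnormal{(Sum)}. In every round,
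$v(p)\le w\le\mathbf 1$. Over an infinite horizon there are at most
$N:=m\big(1+(m-1)\ln(1/\mu)/\eta\big)$ catches, and the expected number of agents
who game is at most $N/\eta$.
\end{theorem}
\begin{proof}
Consider an agent who games, with technology $t$. Its move costs less than $1$, so
each faked feature has an audit rate in $[\eta,1)$. If it faked two or more
features, it could shift all of that spending to the one with the largest
$w_j/c^G_{j,t}$. This would not lower its score and would strictly lower its risk.
So it fakes a single feature $j$.

Inequality \eqref{eq:lin} must fail for $(j,t)$ at the profile $p^\eta$, since
otherwise the proof of Lemma~\ref{lem:lin} gives an honest accepted move that costs
no more. Suppose inductively that $v:=v(p)\le w$. By \eqref{eq:slack},
\[
r_{j,t}(p)\,v_j\le c^G_{j,t}H_t(v)\le c^G_{j,t}H_t(w)
<r_{j,t}(p^\eta)\,w_j\le(1-\eta)\,r_{j,t}(p)\,w_j .
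\]
Hence $w_j>0$ and $v_j<(1-\eta)w_j$. If $(1-\eta)w_j<\mu^{m-1}$, then $v_j=0$ by
Lemma~\ref{lem:gap}. In both cases the update preserves $v\le w$.

A weight is zero after at most $1+(m-1)\ln(1/\mu)/\eta$ catches, and nobody fakes a
feature of weight zero. This gives the bound $N$. Each gamer is caught with
conditional probability at least $\eta$, which gives the last claim.
\end{proof}

Under (Scale), the posted acceptance region thus always contains the best sound
region for $p$, and it never contains an unqualified report. The extra audit rate
$\eta$ acts like a margin in the perceptron algorithm.

\section{Discussion and Conclusion}\label{sec:disc}
We have determined the best sound deterministic mechanism when the unqualified
region is convex and cost levels are unbounded. It is a menu of linear classifiers,
each audited at fixed rates. This justifies the form of design studied in \cite{ef}
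and shows how it should be extended. With linear costs and qualification, the
conclusion survives bounded cost levels up to a boundary layer, given a small
increase in audit rates when audits depend on the report.

Several limits of the result should be stated. Soundness is demanding, since one
rare technology can force a weight to zero. A firm with a reliable prior may do
better by tolerating some gaming, and we do not solve that problem. We treat
inspection as a constraint per applicant, so we do not minimize its expected cost.
We also exclude randomized acceptance and audits that accuse honest applicants.
Finding the optimal mechanism in those settings, and for nonconvex unqualified
regions, remains open.

\appendix
\section{Assumption ledger}\label{app:ledger}
\begin{description}
\item[All starting points.] Lemmas~\ref{lem:touch} and~\ref{lem:exchange} place an
agent just below an accepted report. With a known finite set of starting points,
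that agent need not exist.
\item[(Scale).] It is used only through Lemma~\ref{lem:touch}. Without it, exact
optimality can fail (Theorem~\ref{thm:flat}).
\item[(Conv).] Convexity cannot be dropped. If nobody can fake, the best region is
the complement of $U$, whereas a linear menu always rejects a convex set.
\item[Independent detection.] Theorem~\ref{thm:main} uses only that $P_p(\gamma)$
is continuous in $p$, is a monotone function of the support of $\gamma$, and
vanishes at $\gamma=0$. Lemma~\ref{lem:lin} also uses that a fake on $j$ alone is
detected with probability $p_j$. Theorem~\ref{thm:learn} uses independence to rule
out fakes on several features.
\item[No false accusations.] This makes honest costs independent of $p$, which is
used in Lemmas~\ref{lem:touch} and~\ref{lem:exchange} and in
Theorem~\ref{thm:main}.
\end{description}

\section{Agent-side proofs}\label{app:agent}
\subsection{Proof of Lemma~\ref{lem:basic}}
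(i) Suppose that the agent $(t,\lambda,x)$ enters a track with weights $w$ by a move
$(\delta,\gamma)$ of cost $c<1$. Applying \eqref{eq:safe} to
$(\lambda\delta,\lambda\gamma)$ gives $b$ with $C_t(b,0)\le c$ and
$\inn wb\ge\lambda\inn w{\delta+\gamma}$. The honest move $b/\lambda$ enters the
same track at cost at most $c$.

(ii) Let $w^n\in W(p^n)$ with $(w^n,p^n)\to(w,p)$. Take a move whose cost in
\eqref{eq:safe} under $p$ is $c<1$. Its costs $c_n$ under $p^n$ tend to $c$. For
large $n$ there is $b_n$ with $C_t(b_n,0)\le c_n$ and
$\inn{w^n}{\delta+\gamma}\le\inn{w^n}{b_n}$. The honest sublevel sets are compact,
so a subsequence converges to some $b$ with $C_t(b,0)\le c$. Then
$\inn w{\delta+\gamma}\le\inn wb\le h_t(w,c)$.

(iii) The claim about acceptance regions holds because $\Pset$ is compact. Let
$(y^n,p^n)\in\M$ converge to $(y,p)$. Suppose that $(t,\lambda,x)$ reaches $(y,p)$
by a move $(\delta,\gamma)$ of cost $c<1$, and put $d=\delta+\gamma\le y$. For large
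$n$, choose $s_n\in(0,1]$ with $s_n\to1$ and $s_nd\le y^n$.

The agent $(t,\lambda,y^n-s_nd)$ reaches $(y^n,p^n)$ by the move
$(s_n\delta,s_n\gamma)$. Since $C_t$ is nondecreasing, this costs at most $c+o(1)$.
So there is $\delta_n$ with $C_t(\lambda\delta_n,0)\le c+o(1)$ and
$y^n-s_nd+\delta_n\in A(\M)$. A limit point $\delta'$ of $(\delta_n)$ satisfies
$C_t(\lambda\delta',0)\le c$ and $x+\delta'\in\overline{A(\M)}$. \qed

\section{Proofs for bounded cost levels}\label{app:layer}
In both proofs we may assume that $\M$ and $A=A(\M)$ are closed.

\subsection{Proof of Theorem~\ref{thm:flat}}
\emph{Perturbed weights.}
Write $v=v(p)$. For $j\in\Gset_t$ with $r_{j,t}(p)>0$, let
$L_{j,t}:=r_{j,t}(p)/c^G_{j,t}\in(0,R]$. For $\varepsilon>0$, consider the vectors
$w\in[0,1]^m$ that satisfy
\[
L_{j,t}\,w_j\le H_t(w)+\varepsilon\qquad\text{for all such }(j,t).
\]
They form a compact set that is closed under coordinatewise maxima, so there is a
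greatest one, $v^\varepsilon\ge v$. As $\varepsilon\downarrow0$, the vectors
$v^\varepsilon$ decrease to a solution of \eqref{eq:lin}, which must be $v$.

Let $S:=\{j:v^\varepsilon_j<1\}$. For each $j\in S$, some constraint $(j,t(j))$ is
tight at $v^\varepsilon$. Otherwise $v^\varepsilon_j$ could be raised, because doing
so only relaxes the constraints of the other features.

\emph{Exchanges.}
Start at $x=y\in A$. While some $j\in S$ has $x_j\ge R$, apply
Lemma~\ref{lem:exchange} with $(j,t(j))$. The point stays in $A\subseteq\R^m_+$, and
$\inn{v^\varepsilon}x$ falls by at least
$L_{j,t(j)}v^\varepsilon_j-H_{t(j)}(v^\varepsilon)=\varepsilon$. So the process
stops, at some $x\in A$ with $x_j<R$ for all $j\in S$. By soundness,
\[
\theta\le\sum_jx_j=\inn{v^\varepsilon}x+\sum_{j\in S}(1-v^\varepsilon_j)x_j
\le\inn{v^\varepsilon}y+R\sum_j(1-v_j).
\]
Letting $\varepsilon\downarrow0$ proves the bound.

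\emph{Tightness.}
Take one technology with $\Delta=2$. It improves feature $m$ at unit cost $4$ and
fakes each of the other features at unit cost $1$, so $R=1$. Let $p_j=\frac14$ for
$j<m$. Then $v=(\frac12,\dots,\frac12,1)$. Define
\[
g(s):=\tfrac12s+\tfrac14\dist\big(s,\tfrac12\mathbb Z\big),\qquad
A:=\Big\{y:\ y_m+\sum_{j<m}g(y_j)\ge\theta\Big\},\qquad\theta:=m .
\]
Since $g(s)\le s$, the region $A$ misses $U$. Honest spending of $c$ raises the
score by $c/4$. We check that no fake of cost less than $1$ does better.
\begin{itemize}
\item A fake of size $\ell$ on one feature costs $\ell+\frac12$, so $\ell<\frac12$.
By periodicity of the distance term, it gains at most
$\frac12\ell+\frac14(\frac12-\ell)=\frac14(\ell+\frac12)$.
\item A fake of total size $\ell$ on two features costs $\ell+\frac78$, so
$\ell<\frac18$. It gains at most $\frac34\ell<\frac14\cdot\frac78$.
\item A fake on three or more features costs at least $2\cdot\frac{37}{64}>1$.
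\end{itemize}
The gains and costs of improving and faking add, so $A$ is sound. It contains the
report with $y_j=\frac14$ for $j<m$ and $y_m=\theta-3(m-1)/16$. This report has
$\inn vy=\theta-(m-1)/16$. \qed

\subsection{Proof of Theorem~\ref{thm:layer}}
Fix $y\in A$ and set
\[
\rho:=\frac{4R}\eta,\qquad
\tau_i:=\frac{R}{R+\|y\|_1}\Big(\frac\eta{2\nu}\Big)^i\quad(0\le i\le m+1),\qquad
\omega:=R+\rho\ln\frac1{\tau_{m+1}} .
\]
The claim is that $V_{\Pset^\eta}(y)\ge\theta-m\omega-R$.

\emph{Step 1 (the potential).}
Let $\varphi(s)=\rho e^{s/\rho}$ for $s\le0$ and $\varphi(s)=\rho+s$ for $s\ge0$.
This function is convex and increasing, with $\varphi(s)\ge\rho+s$ and
$\varphi'(s)=\min\{1,e^{s/\rho}\}$. In particular,
\begin{equation}\label{eq:stable}
e^{-|d|/\rho}\varphi'(s)\le\varphi'(s+d)\le e^{|d|/\rho}\varphi'(s).
\end{equation}
For $\beta\in[0,1]$, define
\[
\Psi_\beta(x):=\sum_j\varphi(x_j-\beta y_j-\omega),\qquad
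f(\beta):=\min_{x\in A}\Psi_\beta(x).
\]
The minimum is attained, because $A$ is closed and $\Psi_\beta$ is coercive on
$\R^m_+$. Soundness gives $f(0)\ge m\rho+\theta-m\omega$, while
$f(1)\le\Psi_1(y)\le m\rho$. Hence
\begin{equation}\label{eq:drop}
f(0)-f(1)\ge\theta-m\omega .
\end{equation}

\emph{Step 2 (the gradient at a minimizer is nearly safe).}
Fix $\beta$, a minimizer $x$, and a profile $p$ with $(x,p)\in\M$. Let
$w:=\nabla\Psi_\beta(x)\in(0,1]^m$. We claim that for $j\in\Gset_t$,
\begin{equation}\label{eq:near}
w_j\ge\tau_{m+1}\quad\Longrightarrow\quad
\big(r_{j,t}(p)-\tfrac\eta2\big)w_j\le c^G_{j,t}H_t(w).
\end{equation}
We may assume that $r:=r_{j,t}(p)>0$. If $x_j<R$, then
$w_j<e^{(R-\omega)/\rho}=\tau_{m+1}$. So $x_j\ge R\ge L:=r/c^G_{j,t}$, and
Lemma~\ref{lem:exchange} gives $b\in K_t$ with $x-Le_j+b\in A$. By
\eqref{eq:stable}, the convexity of $\varphi$, and $\|b\|_\infty\le R$,
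\begin{align*}
\Psi_\beta(x-Le_j)-\Psi_\beta(x)&\le-e^{-R/\rho}Lw_j,\\
\Psi_\beta(x-Le_j+b)-\Psi_\beta(x-Le_j)&\le\Psi_\beta(x+b)-\Psi_\beta(x)
\le e^{R/\rho}H_t(w).
\end{align*}
The two left-hand sides have a nonnegative sum, since $x$ is a minimizer. Therefore
$e^{-\eta/2}\,r\,w_j\le c^G_{j,t}H_t(w)$. As $r\le1$, we have
$e^{-\eta/2}r\ge r-\eta/2$, which proves \eqref{eq:near}.

\emph{Step 3 (deleting small coordinates).}
Among the $m+1$ disjoint intervals $[\tau_{i+1},\tau_i)$, $0\le i\le m$, one contains
no coordinate of $w$. Fix such an $i$, and obtain $w'$ from $w$ by setting the
coordinates below $\tau_{i+1}$ to zero. If $w'_j>0$ and $j\in\Gset_t$, then
$w_j\ge\tau_i$, and
\[
c^G_{j,t}H_t(w)\le c^G_{j,t}H_t(w')+\nu\tau_{i+1}
=c^G_{j,t}H_t(w')+\tfrac\eta2\tau_i
\le c^G_{j,t}H_t(w')+\tfrac\eta2w_j .
\]
With \eqref{eq:near}, this gives $(r_{j,t}(p)-\eta)w'_j\le c^G_{j,t}H_t(w')$. By
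\eqref{eq:slack} and Lemma~\ref{lem:lin}, $w'\in W(p^\eta)\cap[0,1]^m$.
Consequently,
\begin{equation}\label{eq:rate}
\inn wy\le\inn{w'}y+\tau_0\|y\|_1\le V_{\Pset^\eta}(y)+R .
\end{equation}

\emph{Step 4 (summing over $\beta$).}
Let $n\ge1$ and $\beta\in\{\frac1n,\frac2n,\dots,1\}$, with $x$ and $w$ as above. By
\eqref{eq:stable},
\[
f(\beta-\tfrac1n)\le\Psi_{\beta-1/n}(x)
\le f(\beta)+\tfrac1n\,e^{\|y\|_\infty/(n\rho)}\inn wy .
\]
Apply \eqref{eq:rate}, sum over $\beta$, and let $n\to\infty$. This gives
$f(0)-f(1)\le V_{\Pset^\eta}(y)+R$, and \eqref{eq:drop} completes the proof. \qed

\section{Computational proofs}\label{app:comp}
\subsection{Proof of Theorem~\ref{thm:mpg}}
\emph{Two known facts.}
Consider finitely many constraints of the form $w_j\le\max_{i\in I}q_iw_i$, with
$I\ne\varnothing$ and $q_i>0$, and with at least one constraint for each variable
$j$. Associate a game with them. At $j$, Min chooses a constraint on $w_j$. Max then
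chooses $i\in I$, receives $\ln q_i$, and the token moves to $i$.

First, the system has a nonnegative solution with $w_j>0$ if and only if the game
has nonnegative value at $j$. This is the theorem of \cite{agg} on the support of a
tropical cone, written multiplicatively. Second, both players have optimal
positional strategies \cite{em}. Hence the set of vertices of nonnegative value
depends only on which simple cycles have nonnegative weight.

\emph{From weights to games.}
Under (Coord), the nontrivial constraints in \eqref{eq:lin} are
\[
w_j\le\max_{i\in\Iset_t}\frac{c^G_{j,t}}{r_{j,t}(p)\,c^I_{i,t}}\,w_i
\qquad(j\in\Gset_t,\ r_{j,t}(p)>0).
\]
If $\Iset_t$ is empty, we use the equivalent constraint $w_j\le w_j/2$. To test
whether $v_j(p)\ge\tau$ for a rational $\tau>0$, add a variable $w_0$ with the
constraints $w_i\le w_0$ for all $i$, and $w_0\le w_j/\tau$. By homogeneity, the new
system has a solution with $w_0>0$ exactly when $v_j(p)\ge\tau$.

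Let $Z$ be the product of the denominators of all coefficients. A simple cycle has
at most $m+1$ weighted edges. If its weight is negative, then the weight is at most
$\ln(1-1/Z)\le-1/Z$. Replace each $\ln q$ by a rational upper bound with error less
than $1/((m+1)Z)$. This takes polynomial time and preserves the set of nonnegative
simple cycles. After clearing denominators, one oracle call decides the test.

Finally, fix in each constraint an index that attains the maximum at $v(p)$. The
resulting linear inequalities, together with $0\le w\le\mathbf 1$, define a rational
polytope that is contained in $W(p)$ and contains $v(p)$. So $v(p)$ is its greatest
point, hence a vertex, and has polynomial bit length. Binary search and continued
fractions recover it exactly.

\emph{From games to weights.}
Take a game without parallel edges, with an outgoing edge at each vertex and with
integer weights $|b_{ji}|\le\bar b$, where $\bar b\ge1$. In polynomial time, choose
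rationals $q_{ji}$ with $b_{ji}\le\bar b\ln q_{ji}<b_{ji}+1/m$. The weights $b$ and
$\ln q$ have the same nonnegative simple cycles.

Make each vertex a feature. For a Max vertex $j$, create one technology that fakes
$j$ at unit cost $1$ and improves each successor $i$ at unit cost $1/q_{ji}$. For a
Min vertex $j$, create one such technology for each successor, able to improve only
that successor. At $p=0$, the game associated with \eqref{eq:lin} is the given game
with weights $\ln q$. The two facts above finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}
Let $a\in(0,1)$ be an entry of $v=v(p)$. Suppose that no entry lies in $(a,a/\mu]$,
and let $S:=\{j:0<v_j\le a\}$. Multiply the entries in $S$ by $1+\varepsilon$. The
constraints \eqref{eq:lin} with $j\notin S$ still hold.

Take $j\in S\cap\Gset_t$ with $r_{j,t}(p)>0$. Then $H_t(v)>0$, so
$H_t(v)=v_i/c^I_{i,t}$ for some $i$ with $v_i>0$. If $i\in S$, then $v_i$ and $v_j$
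are scaled together and the constraint still holds. Otherwise $v_i>a/\mu$, so
$c^G_{j,t}H_t(v)>a\ge r_{j,t}(p)v_j$ and the constraint has slack. For small
$\varepsilon$ we obtain a larger safe vector in $[0,1]^m$, a contradiction.

Thus each entry in $(0,1)$ is at least $\mu$ times a strictly larger entry. At most
$m-1$ such steps lead to an entry equal to $1$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}
\emph{The menu.}
Let $\bar\kappa:=\sum_j\kappa_j$ and $\zeta:=\eta\bar\kappa/m$. We may assume that
$B\le\bar\kappa$. Let $n_0$ be the least integer with $(1-\eta)^{n_0}\le\mu^{m-1}$,
and let $\Omega:=\{0\}\cup\{(1-\eta)^n:0\le n\le n_0\}$. Note that $n_0$ is
polynomial in $L_0/\eta$.

A choice of \emph{anchors} selects one improvable feature for each of the $k$
improvement sets that has one. Write $i(t)$ for the anchor of $K_t$. Let
$\hat p(w)$ be defined by \eqref{eq:need}, with $H_t(w)$ replaced by
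$w_{i(t)}/c^I_{i(t),t}$, or by $0$ if there is no anchor. Then
$\underline p(w)\le\hat p(w)\le\mathbf 1$, and $\hat p(w)=\underline p(w)$ when the
anchors attain the maxima $H_t(w)$.

For each $w\in\Omega^m$ and each choice of anchors such that
\begin{equation}\label{eq:knap}
\sum_j\big\lceil\kappa_j\hat p_j(w)/\zeta\big\rceil\le(B+2\eta\bar\kappa)/\zeta ,
\end{equation}
include the track $\{y:\inn wy\ge\theta\}\times\{\hat p(w)\}$. This menu respects the
enlarged cap. It is sound by Lemma~\ref{lem:basic}(i) and because $w\le\mathbf 1$.

\emph{It accepts enough.}
Suppose that $\inn{v(p)}y\ge\theta$ with $p\in\Pset_B$. Round $v=v(p)$ up to
$w\in\Omega^m$. By Lemma~\ref{lem:gap}, $(1-\eta)w\le v\le w$. By \eqref{eq:slack},
\[
r_{j,t}(p^\eta)\,w_j\le r_{j,t}(p)\,v_j\le c^G_{j,t}H_t(v)\le c^G_{j,t}H_t(w).
\]
So $\underline p(w)\le p^\eta$. With maximizing anchors, the left side of
\eqref{eq:knap} is at most $(B+\eta\bar\kappa)/\zeta+m$, which equals the right
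side. The track is therefore in the menu, and it accepts $y$.

\emph{Finding a track.}
Enumerate the anchors and their weights, in at most $(m(n_0+2))^k$ ways. Once these
are fixed, $\hat p_j(w)$ depends only on $w_j$. Maximizing $\inn wy$ subject to
\eqref{eq:knap} is then a multiple-choice knapsack problem with integer sizes and
capacity $O(m/\eta)$. Dynamic programming solves it exactly, and the total time is
$(L_0/\eta)^{O(k)}$. \qed

\end{document}
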